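\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\Uj}{\mathcal U_{\mathrm{joint}}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{In Round Numbers: Simpler Proofs of the Sharp Bounds\\ on Hidden Fairness Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correcting a score for one sensitive attribute also changes its disparities across other attributes, some of which an auditor cannot observe. Fernandes Machado, Jamotton and Charpentier determined the exact range of this change for Wasserstein barycentric corrections. They obtained a closed form in a Gaussian model, and an interval with attained endpoints for categorical attributes. We give simpler, self-contained proofs of both statements at full strength. In the Gaussian model, one reversible change of variables gives the bounds and their sharpness together. In the categorical model, we use the fact that the mean squared error made by rounding a score does not depend on the hidden attribute. The externality is therefore a uniform limit of continuous functions of finitely many cell probabilities. This argument needs no weak convergence, no criterion for Wasserstein convergence and no Radon--Nikodym derivative. It applies to all Borel correction maps with square-integrable output, and it approximates the sharp bounds by finite-dimensional problems with an explicit error.
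\end{abstract}

\section{Introduction}

A common way to make a predictive score fairer is to move its group-conditional distributions to their Wasserstein barycenter \cite{chzhen,legouic}. The groups are defined by an attribute that the practitioner observes. Other protected attributes may be missing from the data and known only through population statistics. How much can the correction help or harm the groups that they define?

Fernandes Machado, Jamotton and Charpentier \cite{fjc} call this change a \emph{cross-attribute externality}. They determine its \emph{identified set}, the set of values it takes over all joint laws compatible with the available information. Their result has a Gaussian part \cite[Prop.~3.1]{fjc} and a categorical part \cite[Prop.~3.3]{fjc}. No statement in \cite{fjc} is labelled a theorem, and we take these two together as its main theorem. We also recover the Gaussian trajectories and the non-deterioration criterion \cite[Props.~2.3 and~3.2]{fjc}.

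The categorical part holds the analytic difficulty. The unknown is a family of measures, the score may be unbounded, and the correction may be discontinuous. The externality is a difference of two squared Wasserstein distances, so lower semicontinuity of each does not show that its extrema are attained. One needs continuity, in a topology for which the compatible laws form a compact set.

We obtain it by rounding. The hidden attribute determines how the rounding error of a score is shared among the hidden groups, but it has no influence on the total. A single rounding therefore approximates the audit under all compatible laws at once. After rounding, the audit depends on a finite table of probabilities, and continuity can be read from a formula.

\subsection{Related Work}

The only earlier proofs of these statements that we know are those of \cite{fjc}. We keep its parametrization by dominated measures and its last step, that a continuous function maps a compact convex set onto a compact interval. That step is common in partial identification; see \cite[Prop.~2.2]{tabri} for Wasserstein distances on a finite support. Our Gaussian residuals are, up to scale, the variables with which \cite{fjc} proves sharpness. We observe that they prove the bounds as well. Identified sets for disparities across an unobserved protected class were studied earlier by Kallus, Mao and Zhou \cite{kmz}, mainly for binary decisions.

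Normalized dominated measures are known in robust statistics as \emph{trimmings} \cite{trim}. The trimmings of a fixed law at a fixed level form a weakly compact set \cite[Lemma~3]{cascos}, which is $W_2$-compact under a second moment condition \cite[Prop.~5.9]{wide}. These are the closest precedents for the analytic step, and we do not use them. Two of our devices are classical. Approximation by rounding is the starting point of quantization theory \cite{graf}, and compactness by embedding in a product of intervals is the usual proof of Alaoglu's theorem \cite{alaoglu}.

This note contributes the following:
\begin{itemize}
\item A proof of the Gaussian bounds in which validity and sharpness are the same step.
\item A proof of the categorical result from one rounding identity and the compactness of a product of compact intervals (Tychonoff's theorem). It does not require the correction to be monotone or barycentric.
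\item As a by-product, an observable error bound for computing the identified interval from a finite table.
\end{itemize}

Section~\ref{sec:audits} records how the audits respond to translation and to rounding. Section~\ref{sec:bounds} states the identified sets, and Section~\ref{sec:compare} compares the proofs. All propositions are proved in Appendix~\ref{app:proofs}.

\section{Wasserstein Audits through Conditional Quantiles}\label{sec:audits}

We first recall the definitions. We then give the two facts on which the proofs rest, one for Gaussian attributes and one for categorical attributes.

\subsection{Indices and Barycentric Correction}

The quantile function of a distribution function $G$ is $Q(u)=\inf\{x:G(x)\ge u\}$, for $0<u<1$. It satisfies
\begin{equation}\label{eq:inverse}
Q(u)>x\iff u>G(x),
\end{equation}
so $Q$ has distribution function $G$ under Lebesgue measure on $(0,1)$.

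Let $Y$ be a square-integrable score and $D$ an attribute. Write $Q_d$ for the quantile function of $Y$ given $D=d$, and $\bar Q(u)=\E[Q_D(u)]$ for that of the barycenter. The barycentric disparity index is
\begin{equation}\label{eq:index}
\U(Y\mid D)=\E\int_0^1\bigl(Q_D(u)-\bar Q(u)\bigr)^2\,du .
\end{equation}
We write $\U_1$, $\U_2$ and $\Uj$ when $D$ is $D_1$, $D_2$ and $(D_1,D_2)$. On the line, $W_2$ is the $L^2(0,1)$ distance between quantile functions \cite[Thm.~2.18]{villani}. If $D_2$ is binary with $\Pp(D_2=1)=q$, the formula for the variance of a two-valued variable gives
\begin{equation}\label{eq:binary}
\U_2(Y)=q(1-q)\,W_2^2\bigl(\mathcal L(Y\mid D_2=1),\mathcal L(Y\mid D_2=0)\bigr).
\end{equation}

The barycentric correction for $D$ replaces the value $Q_d(u)$ by $\bar Q(u)$. For a score $Z$, let $Z_1$ be its correction for $D_1$, and let $Z_\lambda=(1-\lambda)Z+\lambda Z_1$ for $0\le\lambda\le1$. The externality of the full correction on $D_2$ is $\Delta\U_2=\U_2(Z_1)-\U_2(Z)$.

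\subsection{Translations and Gaussian Attributes}

Suppose $Y=m(D)+V$, where both terms are square-integrable, $\E[m(D)]=0$, and $V$ is independent of $D$. Then $Q_d=m(d)+\bar Q$, where $\bar Q$ is the quantile function of $V$. Hence
\begin{equation}\label{eq:shift}
\U(Y\mid D)=\Var m(D),\qquad\text{and the correction of $Y$ for $D$ is }Y-m(D).
\end{equation}
In particular, let $Y=L+R$, where $(L,D)$ is a centered Gaussian pair with $\Var D=1$, and $R$ is square-integrable and independent of that pair. Put $c=\Cov(Y,D)$. The variable $L-cD$ is uncorrelated with $D$, so $D$, $L-cD$ and $R$ are independent. Thus \eqref{eq:shift} gives
\begin{equation}\label{eq:cov}
\U(Y\mid D)=c^2,\qquad\text{and the correction of $Y$ for $D$ is }Y-cD.
\end{equation}

\begin{proposition}[{Gaussian trajectories; \cite[Prop.~2.3]{fjc}}]\label{prop:paths}
Let $(D_1,D_2)$ be centered Gaussian with unit variances and correlation $\rho\in(-1,1)$. Let $Z=\beta_1D_1+\beta_2D_2+R$, where $R$ is square-integrable and independent of $(D_1,D_2)$. With $c_1=\beta_1+\rho\beta_2$ and $c_2=\beta_2+\rho\beta_1$,
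\begin{gather*}
\U_1(Z_\lambda)=(1-\lambda)^2c_1^2,\qquad
\U_2(Z_\lambda)=(c_2-\lambda\rho c_1)^2,\\
\Uj(Z_\lambda)=\beta_1^2+\beta_2^2+2\rho\beta_1\beta_2-\lambda(2-\lambda)c_1^2 .
\end{gather*}
Consequently, $\U_2(Z_\lambda)-\U_2(Z)=\lambda\rho c_1(\lambda\rho c_1-2c_2)$. See Appendix~\ref{app:paths} for the proof.
\end{proposition}

\subsection{Rounding and Categorical Attributes}

Now let $D_2$ take finitely many values $b$, with probabilities $\pi_b>0$. We view the conditional quantile functions $Q=(Q_b)_b$ as one vector in the Hilbert space with norm
\[
\|f\|^2=\sum_b\pi_b\int_0^1f_b(u)^2\,du .
\]
Then $\U_2(Y)=\|CQ\|^2$, where $C$ is the orthogonal projection that subtracts $\sum_b\pi_bf_b$ from each component of $f$.

Each $Q_b$ is distributed as $Y$ given $D_2=b$. For every bounded Borel function $r$, the law of total expectation therefore gives
\begin{equation}\label{eq:key}
\boxed{\ \|Q-r\circ Q\|^2=\E\bigl[(Y-r(Y))^2\bigr].\ }
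\end{equation}
The right-hand side does not involve $D_2$. We apply this identity to the staircase
\begin{equation}\label{eq:stair}
r_n(y)=-n+\frac1n\sum_{k=-n^2}^{n^2-1}\one\{y>k/n\},
\end{equation}
which rounds $y$ up to a multiple of $1/n$ and clips the result to $[-n,n]$. Since $|y-r_n(y)|\le 1/n+|y|\one\{|y|>n\}$, we have $\E[(Y-r_n(Y))^2]\to0$.

\begin{proposition}[Continuity of the hidden audit]\label{prop:cont}
Let $(\Pp_H)$ be a family of laws of $(Y,D_2)$, indexed by the points $H$ of a topological space. Suppose that $Y$ is square-integrable, and that the law of $Y$ and the probabilities $\pi_b$ do not depend on $H$. If $G_{b,H}(x)=\Pp_H(Y\le x\mid D_2=b)$ is continuous in $H$ for each $b$ and $x$, then so is $\U_2(Y)$. See Appendix~\ref{app:cont} for the proof.
\end{proposition}

\section{Identified Sets for the Externality on a Hidden Attribute}\label{sec:bounds}

From now on, the auditor knows the law of $(D_1,Z)$ and the law of $(D_1,D_2)$, but not the law of the triple.

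\subsection{Explicit Bounds in the Gaussian Model}

\begin{proposition}[{Gaussian identified sets; \cite[Props.~3.1 and~3.2]{fjc}}]\label{prop:gauss}
Fix $a,\rho\in(-1,1)$ and put $s=\sqrt{(1-a^2)(1-\rho^2)}$. Consider all centered Gaussian laws of $(D_1,D_2,Z)$, degenerate ones included, with unit variances, $\Cov(D_1,Z)=a$ and $\Cov(D_1,D_2)=\rho$. Then $Z_1=Z-aD_1$, and the following hold.
\begin{enumerate}
\item[(1)] The values of $\Delta\U_2$ form exactly the interval
\[
\bigl[-a^2\rho^2-2|a\rho|s,\ -a^2\rho^2+2|a\rho|s\bigr].
\]
\item[(2)] One of these laws makes $D_2$ and $Z$ independent given $D_1$. Under it, $\Delta\U_2$ equals the midpoint $-a^2\rho^2$.
\item[(3)] The values of $\U_2(Z_1)$ form exactly the interval $[0,s^2]$.
\item[(4)] All these laws have $\Delta\U_2\le0$ if and only if $a\rho=0$ or $4s^2\le a^2\rho^2$. Otherwise both signs occur.
\end{enumerate}
See Appendix~\ref{app:gauss} for the proof.
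\end{proposition}

\paragraph{One free covariance.}
After $D_1$ is regressed out of $Z$ and of $D_2$, the available information fixes the variances of the two residuals and places no further constraint on them. Their covariance $t$ is free in $[-s,s]$, and all four statements are read from
\begin{equation}\label{eq:t}
\U_2(Z_1)=t^2,\qquad \U_2(Z)=(t+a\rho)^2 .
\end{equation}

\subsection{The Identified Interval for Categorical Attributes}

Let $D_1\in\{1,\dots,K\}$, $D_2\in\{0,1\}$ and $\E[Z^2]<\infty$. The known quantities are
\[
p_i=\Pp(D_1=i)>0,\qquad F_i=\mathcal L(Z\mid D_1=i),\qquad q_i=\Pp(D_2=1\mid D_1=i),
\]
with $q=\sum_ip_iq_i\in(0,1)$. Let $Z'=T_{D_1}(Z)$, where $T_1,\dots,T_K$ are any Borel maps such that $\E[Z'^2]<\infty$. In \cite{fjc}, $T_i$ is the monotone map from $F_i$ to the barycenter, assumed to exist. That case is covered, because the quantile function of the barycenter is a finite average of square-integrable functions.

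\begin{proposition}[{Categorical identified set; \cite[Prop.~3.3]{fjc} for barycentric maps}]\label{prop:cat}
Let $\Hc$ consist of the tuples $H=(H_i)_{i=1}^K$ of Borel measures with $0\le H_i\le F_i$ and $H_i(\R)=q_i$. Put
\begin{align*}
P_{1,H}&=\frac1q\sum_ip_iH_i,& P_{0,H}&=\frac1{1-q}\sum_ip_i(F_i-H_i),\\
P'_{1,H}&=\frac1q\sum_ip_i(T_i)_\#H_i,& P'_{0,H}&=\frac1{1-q}\sum_ip_i(T_i)_\#(F_i-H_i),
\end{align*}
and $\Psi(H)=q(1-q)\{W_2^2(P'_{1,H},P'_{0,H})-W_2^2(P_{1,H},P_{0,H})\}$. Then $\Psi$ has a minimum and a maximum on $\Hc$, and the identified set of $\U_2(Z')-\U_2(Z)$ equals
\[
\Bigl[\min_{H\in\Hc}\Psi(H),\ \max_{H\in\Hc}\Psi(H)\Bigr].
\]
See Appendix~\ref{app:cat} for the proof.
\end{proposition}

\paragraph{Approximation by finite tables.}
Identity \eqref{eq:key} also measures what rounding loses. Let $\Psi_n(H)$ be the value of $\U_2(r_n(Z'))-\U_2(r_n(Z))$ under the joint law described by $H$. For each $i$, partition $\R$ into the finitely many level sets $A$ of $z\mapsto(r_n(z),r_n(T_i(z)))$. Then $\Psi_n$ depends on $H$ only through the table $h_{iA}=H_i(A)$. The next statement is a by-product and is not needed for Proposition~\ref{prop:cat}.

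\begin{proposition}[An observable approximation error]\label{prop:finite}
The tables arising from $\Hc$ form the polytope $0\le h_{iA}\le F_i(A)$, $\sum_Ah_{iA}=q_i$. Let $\sigma,\sigma'$ be the standard deviations of $Z,Z'$, and let $\varepsilon_n,\varepsilon_n'$ be the $L^2$ norms of $Z-r_n(Z)$ and $Z'-r_n(Z')$. The minimum and maximum of $\Psi_n$ differ from those of $\Psi$ by at most
\[
\delta_n=\varepsilon_n(2\sigma+\varepsilon_n)+\varepsilon'_n(2\sigma'+\varepsilon'_n),
\]
which tends to zero. See Appendix~\ref{app:finite} for the proof.
\end{proposition}

When both scores lie in $[0,1]$, this gives $\delta_n\le 2/n+2/n^2$. We make no claim about the cost of solving the finite problems.

\section{Comparison with the Original Arguments}\label{sec:compare}

Table~\ref{tab:compare} lists the steps that change. The Gaussian proof in \cite{fjc} was already elementary, and the gain there is modest: two arguments become one. In the categorical case, \cite{fjc} asserts weak compactness and $W_2$-continuity in two sentences. The starred entries are the standard ingredients needed to expand those sentences into a full proof.

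\begin{table}[ht]
\centering\small
\caption{\textbf{Ingredients of the two sets of proofs.} A star marks a step left implicit in \cite{fjc}.}
\label{tab:compare}
\begin{tabular}{p{0.19\linewidth}p{0.40\linewidth}p{0.31\linewidth}}
\toprule
Step & Route of \cite{fjc} & This note\\
\midrule
Gaussian bounds and sharpness & A $3\times3$ determinant, the partial correlation, and a separate construction & One reversible change of variables\\[3pt]
Every $H$ is compatible & Radon--Nikodym theorem & The joint law is written down\\[3pt]
Compactness of $\Hc$ & Tightness and Prokhorov's theorem$^*$; stability of domination under weak limits$^*$ & Linear constraints in a compact product of intervals\\[3pt]
Passing through $T_i$ & Weak continuity of $H_i\mapsto(T_i)_\#H_i$ for discontinuous $T_i$\,$^*$ & $H_i(\{T_i\le x\})$ is a coordinate\\[3pt]
Continuity of $\Psi$ & Uniform integrability and the criterion for $W_2$ convergence \cite[Thm.~7.12]{villani}$^*$ & Identity \eqref{eq:key}\\
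\bottomrule
\end{tabular}
\end{table}

\paragraph{A barycentric map that jumps at an atom.}
The fourth step matters even for barycentric corrections. Take $p_1=p_2=\frac12$ and
\[
F_1=\tfrac12\delta_0+\tfrac12\,\mathrm{Unif}(0,1),\qquad F_2=\tfrac12\delta_0+\tfrac12\,\mathrm{Unif}(1,2).
\]
The barycenter is $\frac12\delta_0+\frac12\mathrm{Unif}(\frac12,\frac32)$. Both monotone maps exist, with $T_1(0)=0$ and $T_1(z)=z+\frac12$ on $(0,1)$. Thus $T_1$ jumps at an atom of $F_1$, and the continuous mapping theorem does not apply. The route through weak convergence then needs a further lemma, for instance that weak convergence of measures dominated by $F_1$ implies convergence on every Borel set. That lemma is true, so the conclusion of \cite{fjc} is unaffected. Our proof does not need it.

\section{Conclusion}

The sharp bounds of \cite{fjc} follow from two facts about conditional quantiles. Translating a score translates its quantiles, which reduces the Gaussian problem to one free covariance. Rounding a score moves its quantiles by a total amount that the hidden attribute cannot change, which reduces continuity in the categorical problem to finite tables. The second fact also tells an auditor how fine a table is enough to locate the sharp bounds within a given tolerance.

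\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:paths}}\label{app:paths}
\begin{proof}
Since $c_j=\Cov(Z,D_j)$, rule \eqref{eq:cov} gives $Z_\lambda=Z-\lambda c_1D_1$. The covariances of $Z_\lambda$ with $D_1$ and $D_2$ are $(1-\lambda)c_1$ and $c_2-\lambda\rho c_1$, and by \eqref{eq:cov} the marginal indices are their squares. By \eqref{eq:shift} with $D=(D_1,D_2)$,
\[
\Uj(Z_\lambda)=\Var(\beta_1D_1+\beta_2D_2-\lambda c_1D_1)
=\beta_1^2+\beta_2^2+2\rho\beta_1\beta_2-2\lambda c_1^2+\lambda^2c_1^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cont}}\label{app:cont}
\begin{proof}
Let $Q_H=(Q_{b,H})_b$ be the conditional quantile functions under $\Pp_H$. By \eqref{eq:inverse} and \eqref{eq:stair},
\[
r_n(Q_{b,H}(u))=-n+\frac1n\sum_{k=-n^2}^{n^2-1}\one\{u>G_{b,H}(k/n)\}.
\]
Since $\int_0^1(\one\{u>v\}-\one\{u>w\})^2du=|v-w|$ for $v,w\in[0,1]$, the map $H\mapsto r_n\circ Q_H$ is norm-continuous. By \eqref{eq:key}, $\|Q_H-r_n\circ Q_H\|$ does not depend on $H$ and tends to zero. So $H\mapsto Q_H$ is a uniform limit of continuous maps. It is therefore continuous, and so is $\U_2(Y)=\|CQ_H\|^2$.
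\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
\begin{proof}
Make the invertible linear change of variables $(D_1,D_2,Z)\mapsto(D_1,W,V)$ given by
\[
D_2=\rho D_1+W,\qquad Z=aD_1+V.
\]
The hypotheses are equivalent to the following: $D_1$ is standard Gaussian, and $(V,W)$ is a centered Gaussian pair, independent of $D_1$, with variances $1-a^2$ and $1-\rho^2$. The possible correlations of a Gaussian pair form $[-1,1]$, so $t=\Cov(V,W)$ ranges over exactly $[-s,s]$.

We have $\Cov(V,D_2)=t$ and $\Cov(Z,D_2)=t+a\rho$. Rule \eqref{eq:cov} gives $Z_1=V$ and \eqref{eq:t}, hence $\Delta\U_2=-a^2\rho^2-2a\rho t$. Letting $t$ run through $[-s,s]$ proves (1) and (3). Given $D_1$, the pair $(Z,D_2)$ is a translate of $(V,W)$, so conditional independence means $t=0$. This proves (2). Finally, the upper endpoint in (1) is $|a\rho|(2s-|a\rho|)$, and the lower one is negative when $a\rho\ne0$. This proves (4).
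\end{proof}

\subsection{Proof of Proposition~\ref{prop:cat}}\label{app:cat}
\begin{proof}
\emph{Compatible laws.} The formulas
\[
\Pp_H(D_1=i,Z\in A,D_2=1)=p_iH_i(A),\qquad
\Pp_H(D_1=i,Z\in A,D_2=0)=p_i(F_i-H_i)(A)
\]
define a compatible law for each $H\in\Hc$. Conversely, for any compatible law, the first formula defines an $H\in\Hc$ and the second follows by subtraction. Under $\Pp_H$, the laws of $Z$ and $Z'$ given $D_2=b$ are $P_{b,H}$ and $P'_{b,H}$. By \eqref{eq:binary}, the identified set is $\Psi(\Hc)$.

\emph{Compactness.} Regard $H$ as the point $(H_i(A))_{i,A}$ of the product $\prod_{i,A}[0,F_i(A)]$, where $A$ runs over the Borel sets. This product is compact by Tychonoff's theorem. Inside it, $\Hc$ is the solution set of the linear equations
\[
H_i(\R)=q_i,\qquad H_i(A\cup B)=H_i(A)+H_i(B)\quad\text{for disjoint }A,B .
\]
Indeed, every solution is countably additive, because $A_m\downarrow\emptyset$ implies $H_i(A_m)\le F_i(A_m)\to0$. Each equation involves at most three coordinates, so $\Hc$ is closed, hence compact. It is convex, and it contains $(q_iF_i)_i$.

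\emph{Continuity.} Let $Y$ be $Z$ or $Z'$, and write $Y=f_{D_1}(Z)$, with $f_i$ the identity or $T_i$ respectively. The laws of $Y$ and of $D_2$ do not depend on $H$, and
\[
G_{1,H}(x)=\frac1q\sum_ip_iH_i(\{f_i\le x\}),\qquad
G_{0,H}(x)=\frac1{1-q}\sum_ip_i(F_i-H_i)(\{f_i\le x\})
\]
are affine functions of $K$ coordinates of $H$. By Proposition~\ref{prop:cont}, $\Psi$ is continuous.

Thus $\Psi$ has a minimizer and a maximizer in $\Hc$. On the segment joining them, it takes every intermediate value.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}
\begin{proof}
Every $H\in\Hc$ gives a table in the polytope. Conversely, a table in the polytope comes from $H_i=\sum_{A:F_i(A)>0}h_{iA}\,F_i(\,\cdot\mid A)$.

Fix $H$, and let $Q$ be the vector of quantile functions of $Z$ given $D_2$. The function $r_n\circ Q_b$ is nondecreasing and is distributed as $r_n(Z)$ given $D_2=b$. It therefore equals the quantile function of that law almost everywhere, and $\U_2(r_n(Z))=\|C(r_n\circ Q)\|^2$. Since $C$ is a contraction that annihilates constants,
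\[
\|CQ\|\le\|Q-\E Z\|=\sigma,\qquad
\bigl|\,\|CQ\|-\|C(r_n\circ Q)\|\,\bigr|\le\|Q-r_n\circ Q\|=\varepsilon_n,
\]
where the last equality is \eqref{eq:key}. Hence $|\U_2(Z)-\U_2(r_n(Z))|\le\varepsilon_n(2\sigma+\varepsilon_n)$. Adding the same estimate for $Z'$ gives $|\Psi(H)-\Psi_n(H)|\le\delta_n$ for every $H$, which bounds the differences between the minima and between the maxima.
\end{proof}

\end{document}
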